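# The order of convergence of interior proximal methods on non-polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the speed of the exact Bregman proximal method for variational inequalities on general closed convex sets. The operator is maximal monotone, is differentiable at the solution and has quadratic growth there. The regularization parameters are constant or vary slowly. Suppose that the kernel is finite at the solution, with one-sided Hölder exponent $\alpha$.

If the derivative of the operator is symmetric, the polynomial order of convergence (an averaged notion, in general) lies between $2/(2-\alpha)$ and $1/(1-\alpha)$ on every convex set. Without symmetry, for strictly complementary solutions outside a null subset of an active manifold, the worst order over all starting points equals $\min\{2\gamma_*,1/(1-\alpha)\}$. Here $\gamma_*$ comes from an eigenvalue problem involving the curvature of the set and does not depend on the kernel. We construct a kernel with $\alpha=1$ on every closed convex set with non-empty interior. Among compact semi-algebraic convex sets, only polytopes admit a kernel with generically linear convergence.

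**Keywords:** variational inequalities, Bregman function, proximal algorithm, rate of convergence, curvature.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 90C25.

## 1. Introduction

Under a growth condition, the proximal point method (PPM) converges linearly with a fixed regularization parameter (Rockafellar [14]). This distinguishes it from Tikhonov regularization and from barrier methods, whose parameters have to be driven to zero.

Consider the problem

$$\mathbf{VI}(\mathcal Q,K)\qquad \text{find } x\in K,\ q\in\mathcal Q(x):\quad \langle q,x'-x\rangle\ge0\quad\forall\,x'\in K,$$

with a closed convex set $K\subset\mathbb R^n$ and a maximal monotone operator $\mathcal Q$. The interior version of the PPM uses a convex kernel $h$ whose gradient blows up at the boundary of $K$.

**Interior proximal method:** *Choose $x^1\in\operatorname{int}K$ and parameters $\chi_k>0$. Determine $x^{k+1}\in\operatorname{int}K$ from*

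$$0\in\mathcal Q(x^{k+1})+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big).\tag{1}$$

The purpose of (1) is to obtain unconstrained subproblems without losing the merits of the PPM. Kernels for polyhedra and balls are given in [5], and a general convergence theory in [4]. Kaplan and Tichatschke [10] constructed kernels for systems of linear and strictly convex constraints and proved convergence. Their analysis gives no rate, so it leaves open whether a fixed parameter is as effective on a curved set as on a polyhedron.

For linear constraints much is known. The entropy kernel gives linear convergence in linear programming [17]. Azizian, Iutzeler, Malick and Mertikopoulos [2], whose work is closest to ours, derive rates for mirror descent and related methods from a bound $D_h(x^*,x)\le c\|x-x^*\|^s$ on the Bregman distance, and refine them for polyhedra. Keith, Qin and Reyes Rivas [11] use a one-sided bound of this type for the obstacle problem. However, Pauwels [12] showed that, for continuous kernels, $D_h(x^*,x)$ does not even tend to zero as $x\to x^*$ if extreme points accumulate at $x^*$. An indication of what happens on curved sets comes from a particular quantum game, on which optimistic matrix multiplicative weights converge only polynomially [16].

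In the present paper we find the rate of (1) for arbitrary kernels. Put $\lambda_k:=1/\chi_k$ and $\sigma_k:=\lambda_1+\dots+\lambda_k$. Roughly, the method has *order* $\omega$ if the error decays like $\sigma_k^{-\omega}$; see (4). The classical estimate [6] corresponds to order 1. Throughout, $\mathcal Q$ is differentiable at the solution $x^*$ and has quadratic growth there, so that the classical PPM converges linearly. The parameters satisfy (2), which admits constant and polynomially decreasing $\chi_k$.

Let $h(x^*)$ be finite, and let $\alpha$ be the Hölder exponent of $h$ from below at $x^*$. Our main result, Theorem 2, concerns strictly complementary solutions on an active manifold $M$. Outside a null subset of $M$, which depends only on $K$ and $h$, the worst order over all starting points is

$$\min\Big\{2\gamma_*,\ \frac1{1-\alpha}\Big\},\qquad \gamma_*=\min\{\operatorname{Re}\gamma:\ \det(A+C-\gamma C)=0\}.$$

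Here $A$ is the tangential part of the derivative of $\mathcal Q$, and $C$ is the second fundamental form of $M$ associated with the normal $-\mathcal Q(x^*)$. The first term is independent of the kernel, and it is finite whenever $C\ne0$. Thus curvature rules out linear convergence at these points. No second derivatives, separability or algebraic structure of $h$ are assumed.

Section 2 contains bounds for the order that hold on every convex set, without strict complementarity. The exact order is established in Section 3. In Section 4 we construct an optimal kernel on every convex set, compute the order for the kernels of [10], and characterize polytopes by linear convergence. The Appendix shows that the bounds of Section 2 are sharp and that the exceptional set cannot be omitted.

## 2. Order of the interior proximal method

We use the following assumptions on the problem.

- **A1** *$K$ is closed and convex, $\operatorname{int}K\neq\emptyset$, $\mathcal Q$ is maximal monotone, and $x^*$ solves $VI(\mathcal Q,K)$.*
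- **A2** *$x^*\in\operatorname{int}\operatorname{dom}\mathcal Q$, $\mathcal Q(x^*)=\{-v\}$, and there is a matrix $Q'$ such that $q+v=Q'(x-x^*)+o(\|x-x^*\|)$, uniformly in $q\in\mathcal Q(x)$.*
- **A3** *There is $\mu_0>0$ such that $\langle q,x-x^*\rangle\ge\mu_0\|x-x^*\|^2$ for $x\in K$ near $x^*$ and $q\in\mathcal Q(x)$.*

By a *kernel* we mean a function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with the following properties.

- **B1** *$h$ is convex and lower semi-continuous, and $\operatorname{int}\operatorname{dom}h=\operatorname{int}K$.*
- **B2** *$h$ is differentiable and strictly convex on $\operatorname{int}K$.*
- **B3** *$\nabla h(\operatorname{int}K)=\mathbb R^n$.*

We write $D_h(x,x'):=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$.

**Remark 1.** The Bregman functions of [10] are kernels, but a kernel may also be discontinuous or infinite on the boundary. By B3, $h-\langle y,\cdot\rangle$ attains its minimum in $\operatorname{int}K$ for every $y$. Hence $h$ grows superlinearly and, by B2, $\operatorname{dom}\partial h=\operatorname{int}K$. Conversely, under B1 and B2 these two properties imply B3. The operator $\partial h+\lambda_k\mathcal Q$ is maximal monotone [13], coercive and strictly monotone. Therefore (1) has a unique solution. ◇

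The parameters are subject to

$$\inf_k\lambda_k>0,\qquad \sup_k\frac{\lambda_{k+1}}{\lambda_k}<\infty,\qquad \frac{\lambda_k}{\sigma_k}\to0.\tag{2}$$

Recall that $\sum\lambda_k\sigma_k^{-s}$ converges if and only if $s>1$. Given $t_1>0$, put $t_{k+1}:=t_k+\lambda_k$ and $\theta_k:=\lambda_k/t_k$. Then $\theta_k\to0$ and $t_k/\sigma_k\to1$. Moreover, $\sup_k\theta_k\to0$ as $t_1\to\infty$. Unless stated otherwise, $t_1=1$.

We measure the error at $x\in K$ by

$$r(x):=G(x)+\|x-x^*\|^2,\qquad G(x):=\langle v,x^*-x\rangle\ge0,\tag{3}$$

and define the *order* of the sequence starting at $x^1$ as

$$\operatorname{ord}(x^1):=\sup\Big\{\omega:\ \sum_k\lambda_k\sigma_k^{\omega-1}r(x^{k+1})<\infty\Big\}.\tag{4}$$

If $r(x^{k+1})=\sigma_k^{-\omega+o(1)}$, the order is $\omega$. Since (2) implies $\ln\sigma_k=o(k)$, a linearly convergent sequence has infinite order.

In the sequel, $c$ denotes positive constants whose value may change, and

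$$e^k:=x^k-x^*,\qquad y^k:=\nabla h(x^k),\qquad r_k:=r(x^k),\qquad D_k:=D_h(x^*,x^k).$$

Recursion (1) reads $y^{k+1}=y^k-\lambda_kq^{k+1}$ with $q^{k+1}\in\mathcal Q(x^{k+1})$. Conditions A1–A3, B1–B3 and (2) are assumed in the rest of this section.

**Lemma 1.** *There is $\mu>0$ such that $\langle q,x-x^*\rangle\ge\mu\min\{r(x),1\}$ for all $x\in K$, $q\in\mathcal Q(x)$. If $h(x^*)<\infty$, then*

$$D_k-D_{k+1}\ge\mu\lambda_k\min\{r_{k+1},1\},\tag{5}$$

*$x^k\to x^*$, and $\operatorname{ord}(x^1)\ge1$.*

**Proof.** Monotonicity gives $\langle q,x-x^*\rangle\ge G(x)$. Together with A3, this proves the first claim in a ball $\|x-x^*\|\le\varepsilon$ contained in $\operatorname{dom}\mathcal Q$. For $x$ outside this ball, let $x'\in[x^*,x]$ have distance $\varepsilon$ from $x^*$, and let $q'\in\mathcal Q(x')$. Then $\langle q,x-x^*\rangle\ge\langle q',x-x^*\rangle\ge\mu_0\varepsilon^2$.

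Inequality (5) follows from the identity $D_k-D_{k+1}=D_h(x^{k+1},x^k)+\lambda_k\langle q^{k+1},e^{k+1}\rangle$. Summing (5) gives the remaining claims. ■

**Remark 2.** For the classical PPM with the distance $\frac12\|x-x'\|^2$, one has $\langle e^k-e^{k+1},e^{k+1}\rangle\ge\lambda_k\langle q^{k+1},e^{k+1}\rangle$. By the first claim of Lemma 1, this method converges, and $\|e^{k+1}\|\le(1+\mu\lambda_k)^{-1}\|e^k\|$ for large $k$.

If $\mathcal Q=\partial J$, then $J(x)-J(x^*)$ lies between two positive multiples of $r(x)$ for $x\in K$ near $x^*$. This follows from the subgradient inequalities at $x$ and at $(x+x^*)/2$. Moreover, $J(x^k)$ is non-increasing along (1). Hence, if $h(x^*)<\infty$, the order is the supremum of all $\omega$ with $J(x^k)-J(x^*)=O(\sigma_k^{-\omega})$. ◇

For $0<\alpha<1$, we call $h$ *$\alpha$-calm* at $x^*$ if $h(x^*)<\infty$ and, for some $N$,

$$h(x)\ge h(x^*)-N\|x-x^*\|^\alpha\qquad\text{whenever }\|x-x^*\|\le1.\tag{6}$$

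Let $\alpha_h=\alpha_h(x^*)$ be the supremum of these $\alpha$, with $\alpha_h:=0$ if there are none. Put

$$\omega_h:=\frac1{1-\alpha_h}\in[1,\infty].$$

The next lemma shows that a single fast sequence forces regularity of the kernel.

**Lemma 2.** *If the series in* (4) *converges for some $x^1$ and some $\omega>1$, then $h$ is $(1-1/\omega)$-calm at $x^*$.*

**Proof.** We have $\sum\lambda_kr_{k+1}<\infty$, so $x^k\to x^*$. Let $\ell_k(x):=h(x^k)+\langle y^k,x-x^k\rangle\le h(x)$. The affine function $\ell_{k+1}-\ell_k$ has gradient $-\lambda_kq^{k+1}$. It is non-negative at $x^{k+1}$ and non-positive at $x^k$. By A2, for large $k$,

$$0\le\ell_{k+1}(x^*)-\ell_k(x^*)\le\lambda_k\langle q^{k+1},e^k\rangle\le c\lambda_k(r_k+r_{k+1}).$$

In view of (2), $\ell_k(x^*)$ increases to a finite limit $\ell$, and $\ell-\ell_k(x^*)\le c\sigma_k^{1-\omega}$.

The Cauchy–Schwarz inequality yields

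$$\|y^{k+1}-\sigma_kv\|\le\|y^1\|+\sum_{j\le k}\lambda_j\|q^{j+1}+v\|\le c\sqrt{\sigma_k}.$$

Since $\langle v,e^{k+1}\rangle\le0$, it follows that

$$h(x^{k+1})=\ell_{k+1}(x^*)+\langle y^{k+1},e^{k+1}\rangle\le\ell+c\sqrt{\sigma_kr_{k+1}}.$$

Because $\sum\lambda_k/\sigma_k=\infty$, we have $\liminf\sigma_kr_{k+1}=0$. Lower semi-continuity now gives $h(x^*)\le\ell$. Thus, for all $x$ and $k$,

$$h(x)\ge\ell_k(x)\ge h(x^*)-c\sigma_k^{1-\omega}-c\sigma_k\|x-x^*\|.$$

The ratios $\sigma_{k+1}/\sigma_k$ are bounded. For $0<\|x-x^*\|\le1$ we can therefore choose $\sigma_k$ comparable to $\|x-x^*\|^{-1/\omega}$, which proves (6). ■

**Theorem 1.** *Let* A1–A3, B1–B3 *and* (2) *hold. Then, for every $x^1\in\operatorname{int}K$:*

(i) $\operatorname{ord}(x^1)\le 1/(1-\alpha_h)$. *In particular, the order is at most $1$ if $h(x^*)=\infty$.*

(ii) *If $h(x^*)<\infty$ and $Q'$ is symmetric, then* $\operatorname{ord}(x^1)\ge2/(2-\alpha_h)$.

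The proof of (ii) uses a dual energy, in the spirit of estimates for the Bregman iteration in linear inverse problems (cf. [9]).

**Proof.** Part (i) follows from Lemma 2. For $\alpha_h=0$, part (ii) is contained in Lemma 1. Otherwise, fix $0<\alpha<\alpha_h$ and $s>(2-2\alpha)/(2-\alpha)$, and choose $\eta>0$ with $4\eta^2/\mu<s$.

The matrix $Q'$ is positive semi-definite. Let $P_0$ be the orthogonal projector onto its kernel, and let $H$ be the sum of its pseudo-inverse and $\eta^{-2}P_0$. Then $H$ is positive definite and $HQ'=I-P_0$. Put

$$\tau^k:=y^k-t_kv,\qquad V_k:=\tfrac12\langle H\tau^k,\tau^k\rangle,\qquad U_k:=V_k+t_kD_k.$$

Write $e:=e^{k+1}$. By A2, $\tau^{k+1}-\tau^k=-\lambda_k(Q'e+o(\|e\|))$. Since $\|P_0\tau^{k+1}\|\le\eta\sqrt{2V_{k+1}}$, for large $k$ we get

$$V_{k+1}-V_k\le\langle H\tau^{k+1},\tau^{k+1}-\tau^k\rangle\le\lambda_k\Big(-\langle\tau^{k+1},e\rangle+2\eta\sqrt{V_{k+1}}\,\|e\|\Big).$$

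From (6) and $\langle v,e\rangle\le0$ we have $D_{k+1}\le N\|e\|^\alpha+\langle\tau^{k+1},e\rangle$. From (5),

$$t_{k+1}D_{k+1}-t_kD_k\le\lambda_k(D_{k+1}-\mu t_kr_{k+1}).$$

Adding these estimates and applying Young's inequality twice, we obtain

$$\begin{aligned}U_{k+1}-U_k&\le\lambda_k\Big(N\|e\|^\alpha+2\eta\sqrt{U_{k+1}}\,\|e\|-\mu t_kr_{k+1}\Big)\\&\le c\lambda_kt_k^{-\alpha/(2-\alpha)}+\frac{4\eta^2}{\mu}\theta_kU_{k+1}-\frac\mu2\lambda_kt_kr_{k+1}.\end{aligned}$$

For large $k$, $1-4\eta^2\theta_k/\mu\ge(1+\theta_k)^{-s}$. Hence

$$t_{k+1}^{-s}U_{k+1}+\frac\mu2\lambda_kt_k^{1-s}r_{k+1}\le t_k^{-s}U_k+c\lambda_kt_k^{-s-\alpha/(2-\alpha)}.$$

The last term is summable by the choice of $s$, so $\operatorname{ord}(x^1)\ge2-s$. Let $s\downarrow(2-2\alpha)/(2-\alpha)$ and then $\alpha\uparrow\alpha_h$. ■

## 3. Exact order on curved boundaries

Let $M\subset\mathbb R^n$ be a $C^2$-submanifold of dimension $m$, $0\le m\le n$. With $\mathcal N_K$ denoting the normal cone, define the *active part* of $M$ by

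$$M_K:=\{x\in M\cap K:\ \operatorname{span}\mathcal N_K(x)=(T_xM)^\perp\}.$$

"Almost every" point of $M$ refers to $m$-dimensional measure.

Fix $x^*\in M_K$. Let $P$ be the orthogonal projector onto $T:=T_{x^*}M$, and let $P^\perp:=I-P$. For $v\in T^\perp$, the second fundamental form is the symmetric operator $C=C_v$ on $T$ given by

$$\langle v,x^*-x\rangle=\tfrac12\langle CP(x-x^*),P(x-x^*)\rangle+o(\|x-x^*\|^2),\qquad x\in M.$$

Put $\rho(x):=\|P^\perp(x-x^*)\|+\|x-x^*\|^2$. We call $x^*$ *typical* for $h$ if it has the following two properties, neither of which involves $\mathcal Q$.

- **R1** *For $v\in\operatorname{ri}\mathcal N_K(x^*)$ and $u\in T$, the number $\frac12\langle C_vu,u\rangle$ is the smallest possible limit of $\langle v,x^*-x_j\rangle/\delta_j^2$ over sequences $x_j\in K$, $\delta_j\to0+$ with $(x_j-x^*)/\delta_j\to u$.*
- **R2** *For each $\alpha\in(0,\alpha_h(x^*))$ there is $w\in\mathbb R^n$ such that the function $\hat h(x):=h(x)-h(x^*)-\langle w,x-x^*\rangle$ satisfies $\hat h\ge-c\rho^\alpha$ near $x^*$. Moreover, for each $u\in T$ there are points $x_\delta\in M$ with $(x_\delta-x^*)/\delta\to u$ and $\hat h(x_\delta)=O(\delta^{2\alpha})$ as $\delta\to0+$.*

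Property R1 says that $C_v$ represents the second subderivative of the indicator function of $K$ on $T$ (see [15], Chapter 13). Property R2 says that the Hölder exponent of $h$ doubles along $M$. The following lemma is a weak analogue of Alexandrov's differentiability theorem on the boundary of the domain.

**Lemma 3.** *For every kernel $h$, almost every point of $M_K$ is typical.*

**Proof.** For $m=0$, take $w=0$ and $x_j=x_\delta=x^*$. Let $m\ge1$. It suffices to consider a piece of $M$ which, in rotated coordinates, is a graph $\psi(\xi)=(\xi,f(\xi))$ over a ball $U\subset\mathbb R^m$. We may assume that $f\in C^2(\mathbb R^m)$ has compact support.

Call a set $\Omega\subset\mathbb R^m$ *dense at* $\xi^*$ if $\operatorname{dist}(\xi,\Omega)=o(\|\xi-\xi^*\|)$. By Lebesgue's density theorem, applied to the closure, every set is dense at almost all of its points.

• *Property* R1. For $\nu\in\mathbb R^{n-m}$ put $n_\nu(\xi):=(-f'(\xi)^\top\nu,\nu)$ and

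$$\Omega_\nu:=\{\xi\in U:\ \psi(\xi)\in K,\ n_\nu(\xi)\in\mathcal N_K(\psi(\xi))\}.$$

Let $x^*=\psi(\xi^*)\in M_K$. After discarding a null set, we may assume that each $\Omega_\nu$ with rational $\nu$ that contains $\xi^*$ is dense at $\xi^*$.

Take a sequence $x_j=(\xi_j,\zeta_j)$ as in R1. For such a $\nu$, choose $\xi_j'\in\Omega_\nu$ with $\xi_j'-\xi_j=o(\delta_j)$. The inequality $\langle n_\nu(\xi_j'),x_j-\psi(\xi'_j)\rangle\le0$ and Taylor's formula give

$$\langle n_\nu(\xi^*),x_j-\psi(\xi_j)\rangle=\langle\nu,\zeta_j-f(\xi_j)\rangle\le o(\delta_j^2).$$

Since $x^*\in M_K$, every $v\in\operatorname{ri}\mathcal N_K(x^*)$ is a convex combination of these vectors $n_\nu(\xi^*)$. Moreover, $(\psi(\xi_j)-x^*)/\delta_j\to u$. Therefore

$$\langle v,x^*-x_j\rangle\ge\langle v,x^*-\psi(\xi_j)\rangle-o(\delta_j^2)=\tfrac12\delta_j^2\langle C_vu,u\rangle+o(\delta_j^2).$$

The limit $\frac12\langle C_vu,u\rangle$ is attained by points of $M\cap K$, because $\Omega_0$ is dense at $\xi^*$.

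• *Property* R2. Fix rational numbers $0<\beta<\alpha<1$ with $\beta\ne\frac12$, and a positive integer $N$. Let $\Omega$ be the set of $\xi\in U$ such that $h$ is $\alpha$-calm at $\psi(\xi)$ with constant $N$. There are countably many such choices, and the assertion of R2 for one exponent implies it for smaller ones. So it suffices to prove this assertion with the exponent $\beta$ at $\psi(\xi^*)$ for almost every $\xi^*\in\Omega$.

Put $\delta_j:=2^{-j}$, $s_j:=N\delta_j^{2\alpha-2}$ and

$$h_j(x):=\inf_{x'}\{h(x')+s_j\|x-x'\|\}.$$

The function $h_j$ is convex and $s_j$-Lipschitz, and $h_j\le h$. By convexity, (6) extends to distances $d>1$ with $d$ in place of $d^\alpha$. Since $N\max\{d^\alpha,d\}\le N\delta_j^{2\alpha}+s_jd$ for all $d\ge0$, we get

$$h-N\delta_j^{2\alpha}\le h_j\le h\qquad\text{on }\psi(\Omega).\tag{7}$$

Now $h_j$ is a supremum of affine functions with slopes at most $s_j$. Hence, with a constant $c_\psi$ depending only on $\psi$, the function

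$$F_j(\xi):=h_j(\psi(\xi))+c_\psi s_j\|\xi\|^2$$

is convex. Its Lipschitz constant on a fixed bounded set is $O(s_j)$. With the coordinate vectors $\mathbf e_i$, define

$$\Delta_j(\xi):=\sum_{i=1}^m\big(F_j(\xi+\delta_j\mathbf e_i)+F_j(\xi-\delta_j\mathbf e_i)-2F_j(\xi)\big)\ge0.$$

When $\Delta_j$ is integrated over a cube containing $U$, only integrals of first differences over strips of width $\delta_j$ remain. Thus $\int_U\Delta_j\le cs_j\delta_j^2=O(\delta_j^{2\alpha})$, and $\sum_j\delta_j^{-2\beta}\Delta_j$ is finite almost everywhere. Let $\xi^*\in\Omega$ be a point at which this sum is finite and $\Omega$ is dense. Put $x^*:=\psi(\xi^*)$.

Subtract from $F_j$ an affine function supporting it at $\xi^*$. The difference is convex, non-negative, and at most $\Delta_j(\xi^*)$ at the points $\xi^*\pm\delta_j\mathbf e_i$. The same bound therefore holds on their convex hull. Removing the quadratic term and using (7), we find $w_j\in\mathbb R^m$ with

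$$|h_j(\psi(\xi))-h(x^*)-\langle w_j,\xi-\xi^*\rangle|\le c\delta_j^{2\beta}\qquad\text{for }\|\xi-\xi^*\|_1\le\delta_j.\tag{8}$$

For $\xi\in\Omega$ we may replace $h_j$ by $h$ in (8). Comparing the indices $j$ and $j+1$, and using that $\Omega$ is dense at $\xi^*$, we obtain $\|w_{j+1}-w_j\|\le c\delta_j^{2\beta-1}$. Put $\bar w:=\lim w_j$ if $\beta>\frac12$, and $\bar w:=0$ if $\beta<\frac12$. In both cases $\|w_j-\bar w\|\le c\delta_j^{2\beta-1}$, so (8) holds with $\bar w$ in place of $w_j$.

Take $w:=(\bar w,0)$. By (7), (8) and density, the required points $x_\delta$ can be chosen in $\psi(\Omega)$. For the lower bound, let $x=(\xi,\zeta)\ne x^*$ be close to $x^*$. Choose $j$ such that $\delta_j$ is comparable to $\rho(x)^{1/2}$ and $\|\xi-\xi^*\|_1\le\delta_j$. Since $\|x-\psi(\xi)\|\le c\rho(x)$,

$$h(x)\ge h_j(x)\ge h_j(\psi(\xi))-cs_j\delta_j^2.$$

By (8), this gives $\hat h(x)\ge-c\rho(x)^\beta$. ■

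**Remark 3.** Active manifolds exist for every convex set. Alberti [1] proved that, for $0<m<n$, the points at which a finite convex function on $\mathbb R^n$ has a subdifferential of dimension at least $n-m$ are covered by countably many $m$-dimensional $C^2$-manifolds, up to a set of $m$-dimensional Hausdorff measure zero. Apply this to $\operatorname{dist}(\cdot,K)$. By density, $\mathcal N_K(x)\subset(T_xM)^\perp$ for almost every $x\in M\cap K$. Hence almost every point with $\dim\mathcal N_K(x)=n-m$ belongs to one of countably many sets $M_K$. In particular, Lemma 3 applies to almost every boundary point of an arbitrary $K$. ◇

We return to the variational inequality and add strict complementarity.

- **A4** *$x^*\in M_K$ and $v\in\operatorname{ri}\mathcal N_K(x^*)$.*

Under A4, $v+v'\in\mathcal N_K(x^*)$ for all small $v'\in T^\perp$. Consequently,

$$\|P^\perp(x-x^*)\|\le c\,G(x)\qquad\forall\,x\in K.\tag{9}$$

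Put $A:=PQ'|_T$, $C:=C_v$ and $L:=A+C$. Suppose that A1, A2, A4 and R1 hold. Then $\langle Au,u\rangle\ge0$ and $\langle Cu,u\rangle\ge0$ on $T$, and

$$\text{A3}\iff\langle Lu,u\rangle>0\quad\forall\,u\in T\setminus\{0\}.\tag{10}$$

Indeed, A3 along a sequence attaining the limit in R1 gives $\frac12\langle Cu,u\rangle+\langle Au,u\rangle\ge\mu_0\|u\|^2$. If A3 fails, there is a sequence $x\to x^*$ in $K$ along which the non-negative quantities $G(x)$ and $\langle q+v,x-x^*\rangle$ are both $o(\|x-x^*\|^2)$. By (9), R1 and A2, a limiting unit direction $u$ lies in $T$ and satisfies $\langle Cu,u\rangle=\langle Au,u\rangle=0$.

Assume also A3. Let $\Gamma$ be the set of complex roots of $\det(L-\gamma C)=0$, and put

$$\gamma_*:=\min\{\operatorname{Re}\gamma:\gamma\in\Gamma\}\qquad(\min\emptyset:=\infty).$$

By (10), $T=\operatorname{ran}C\oplus L(\ker C)$. Let $\Pi$ be the projector onto the first summand along the second. Since $\Pi L$ vanishes on $\ker C$, there is a linear operator $\Lambda$ on $\operatorname{ran}C$ with

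$$\Pi L=\Lambda C.\tag{11}$$

Its spectrum is $\Gamma$. In fact, $Lu=\gamma Cu$ with $u\neq0$ implies $Cu\ne0$ and $\Lambda Cu=\gamma Cu$. Conversely, the latter two relations give $Lu-\gamma Cu=Lu_0$ with $Cu_0=0$, so $(L-\gamma C)(u-u_0)=0$.

Thus $\gamma_*$ is finite exactly when $C\neq0$. From $Au=(\gamma-1)Cu$ we see that $\gamma_*\ge1$. For symmetric $A$,

$$\gamma_*=\min_{Cu\ne0}\frac{\langle Lu,u\rangle}{\langle Cu,u\rangle}.$$

In the next two lemmas we assume A1–A4, that $x^*$ is typical, and that $\alpha_h>0$. Fix $0<a<\omega_h/2$. Choose $\alpha\in(0,\alpha_h)$ with $2a(1-\alpha)<1$, and take $w$ and $\hat h$ from R2. For $x\in\operatorname{int}K$ and $t>0$, define

$$e:=x-x^*,\quad u:=Pe,\quad p:=\frac{\nabla h(x)-w}{t}-v,\quad E:=\frac{D_h(x^*,x)}{t},\quad d:=\|e\|+t^{-a}.$$

The following lemma shows that, to leading order, the relations between these quantities do not depend on the kernel.

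**Lemma 4.** *As $\|e\|+\|p\|+1/t\to0$,*

$$P^\perp e=o(d),\qquad Pp=Cu+o(d),\qquad E=\tfrac12\langle Cu,u\rangle+o(d^2).\tag{12}$$

**Proof.** Put $\delta:=d+\|Pp\|$. It suffices to prove (12) with $\delta$ in place of $d$, since the second relation then implies $\delta=O(d)$. We argue along an arbitrary sequence and pass to a subsequence with $e/\delta\to\bar u$ and $Pp/\delta\to\bar p$. Observe that

$$t\delta^{2-2\alpha}\ge t^{1-2a(1-\alpha)}\to\infty.\tag{13}$$

By the definition of $p$, the point $x$ minimizes the convex function $\Phi(x')-\langle Pp,x'-x^*\rangle$, where

$$\Phi(x'):=\frac{\hat h(x')}t+G(x')-\langle P^\perp p,x'-x^*\rangle.$$

Since $\rho^\alpha\le\delta^{2\alpha}+\delta^{2\alpha-2}\rho$, relations R2, (9) and (13) give

$$\Phi(x)\ge(1-o(1))G(x)-o(\delta^2).$$

Comparison with $x'=x^*$ yields $\Phi(x)\le\langle Pp,e\rangle\le\delta^2$. Hence $G(x)=O(\delta^2)$. By (9), $P^\perp e=O(\delta^2)$, and so $\bar u\in T$. Now R1 implies

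$$\liminf\Phi(x)/\delta^2\ge\tfrac12\langle C\bar u,\bar u\rangle.$$

Next, compare $x$ with the points $x_\delta$ of R2 for an arbitrary direction $u'\in T$. We have $\hat h(x_\delta)/t=o(\delta^2)$ by (13), and $P^\perp(x_\delta-x^*)=O(\delta^2)$. Therefore

$$\limsup\Phi(x)/\delta^2-\langle\bar p,\bar u\rangle\le\tfrac12\langle Cu',u'\rangle-\langle\bar p,u'\rangle\qquad\forall\,u'\in T.$$

The last two inequalities show that $\bar u$ minimizes the right-hand side. Thus $\bar p=C\bar u$ and $\Phi(x)/\delta^2\to\frac12\langle C\bar u,\bar u\rangle$. The third relation in (12) follows from the identity $E=\langle Pp,e\rangle-\Phi(x)$. ■

Let $[\gamma_1,\gamma_2]\subset(0,a)$ be an interval containing no real part of an element of $\Gamma$. Split $\operatorname{ran}C$ into the two $\Lambda$-invariant subspaces corresponding to real parts below $\gamma_1$ and above $\gamma_2$. By Lyapunov's theorem, they carry inner products such that, for some $\eta>0$,

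$$(z,\Lambda z)_-\le(\gamma_1-\eta)(z,z)_-,\qquad (z,\Lambda z)_+\ge(\gamma_2+\eta)(z,z)_+,$$

respectively. A large multiple of the form $(z_-,z_-)_--(z_+,z_+)_+$ defines a symmetric operator $S$ on $\operatorname{ran}C$ with

$$2\langle Sz,\Lambda z\rangle\le2\gamma\langle Sz,z\rangle-\|z\|^2\qquad\forall\,\gamma\in[\gamma_1,\gamma_2].\tag{14}$$

If $\gamma_*<\gamma_1$, then $\langle Sz,z\rangle>0$ for some $z$. For $\kappa>0$ define

$$z:=\Pi Pp,\qquad W:=\langle Sz,z\rangle-\kappa E-t^{-2a}.$$

An index $k$ on $p,z,E,d,W$ denotes the value at $(x^k,t_k)$.

**Lemma 5.** *For each sufficiently small $\kappa>0$ there is $\varepsilon>0$, independent of $x^1$, $t_1$ and $k$, with the following property. If*

$$\|e^{k+1}\|+\|p^{k+1}\|+1/t_{k+1}+\theta_k<\varepsilon,\tag{15}$$

*then, for all $\gamma\in[\gamma_1,\gamma_2]$,*

$$t_k^{2\gamma}W_k+\frac{\kappa\mu}2\lambda_kt_k^{2\gamma-1}r_{k+1}\le t_{k+1}^{2\gamma}W_{k+1}.\tag{16}$$

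**Proof.** We omit the index $k+1$ and write $\theta$ for $\theta_k$. The symbol $o(\cdot)$ refers to the left-hand side of (15) tending to zero.

Recursion (1) is equivalent to

$$t_{k+1}p^{k+1}=t_kp^k-\lambda_k(q^{k+1}+v),\tag{17}$$

that is, $p^k=p+\theta(p+q+v)$. By A2 and (12), $z=Cu+o(d)$ and $P(p+q+v)=Lu+o(d)$. With (11), this gives

$$z^k=z+\theta(\Lambda z+o(d)).$$

Since $z=O(d)$, inequality (14) yields

$$\langle Sz^k,z^k\rangle\le(1+\theta)^{2\gamma}\langle Sz,z\rangle-\theta\|z\|^2+o(\theta d^2).$$

By (5), $E_k\ge E+\mu\theta r$. By (12), $0\le E\le c_0\|z\|^2+o(d^2)$, where $c_0>0$ depends only on $C$. For small $\theta$ we have $(1+\theta)^{2\gamma}-1\le3\gamma_2\theta$. Hence, if $3\gamma_2c_0\kappa\le1$,

$$-\kappa E_k\le-(1+\theta)^{2\gamma}\kappa E+\theta\|z\|^2-\kappa\mu\theta r+o(\theta d^2).$$

Finally, for small $\theta$,

$$-t_k^{-2a}=-(1+\theta)^{2a}t^{-2a}\le-(1+\theta)^{2\gamma}t^{-2a}-(a-\gamma_2)\theta t^{-2a}.$$

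The sum of these three estimates is

$$W_k\le(1+\theta)^{2\gamma}W-\theta\big(\kappa\mu r+(a-\gamma_2)t^{-2a}-o(d^2)\big).$$

Since $d^2\le2r+2t^{-2a}$, the expression in parentheses is at least $\kappa\mu r/2$ when $\varepsilon$ is small. Multiplication by $t_k^{2\gamma}$ gives (16). ■

We can now prove the main result. Its first part resembles Perron's theorem on the exponents of perturbed linear systems (see [7]).

**Theorem 2.** *Let $h$ be any kernel, and let $x^*\in M_K$ be typical for $h$, as is the case for almost every point of $M_K$. Suppose that $h(x^*)<\infty$ and that* A1–A4 *and* (2) *hold. Then:*

(i) *For every $x^1\in\operatorname{int}K$, either $\operatorname{ord}(x^1)=\omega_h$, or $\operatorname{ord}(x^1)=2\operatorname{Re}\gamma<\omega_h$ for some $\gamma\in\Gamma$.*

(ii) *We have*

$$\min_{x^1\in\operatorname{int}K}\operatorname{ord}(x^1)=\min\Big\{2\gamma_*,\ \frac1{1-\alpha_h(x^*)}\Big\}.\tag{18}$$

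*The minimum is attained on an open set of starting points whose closure contains $x^*$. If $2\gamma_*<\omega_h$, these starting points give $\|x^k-x^*\|\ge\sigma_k^{-\gamma_*-o(1)}$.*

**Proof.** By Lemma 1 and Theorem 1, $1\le\operatorname{ord}(x^1)\le\omega_h$. If $\alpha_h=0$, this proves everything. Let $\alpha_h>0$, and let $a,\gamma_1,\gamma_2$ be as in Lemma 5.

Since $e^k\to0$, relation (17) gives $p^k\to0$. So (16) holds for all $k\ge k_0$, with some $k_0$. If $W_k\le0$ for all $k\ge k_0$, we sum (16) with $\gamma=\gamma_2$ and find that the series (4) converges for $\omega=2\gamma_2$. If $W_k>0$ for some $k\ge k_0$, then (16) with $\gamma=\gamma_1$ gives $W_j\ge ct_j^{-2\gamma_1}$ for $j\ge k$. Also $W_j\le cd_j^2$ and $a>\gamma_1$. We arrive at the alternative

$$\operatorname{ord}(x^1)\ge2\gamma_2\qquad\text{or}\qquad\|e^k\|\ge c\sigma_k^{-\gamma_1}\ \text{ for all large }k.\tag{19}$$

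In the second case, $\operatorname{ord}(x^1)\le2\gamma_1$.

(i) Suppose that $\omega:=\operatorname{ord}(x^1)<\omega_h$ and that $\omega/2$ is not the real part of an element of $\Gamma$. Then we can choose $\gamma_1<\omega/2<\gamma_2<a<\omega_h/2$, in contradiction to (19).

(ii) If $2\gamma_*\ge\omega_h$, part (i) shows that every starting point has order $\omega_h$. Let $2\gamma_*<\omega_h$. Choose $\gamma_*<\gamma<a<\omega_h/2$ such that no element of $\Gamma$ has its real part in $(\gamma_*,\gamma]$, and take $\gamma_1=\gamma_2=\gamma$. Note that $a>1$. There is $u_0\in T$ with $\langle SCu_0,Cu_0\rangle>0$. Choose $\kappa$ so small that Lemma 5 applies and

$$\langle SCu_0,Cu_0\rangle>\frac\kappa2\langle Cu_0,u_0\rangle.\tag{20}$$

Put $\zeta:=u_0+Cu_0$. For $t>0$, let $x(t)$ be the minimizer of

$$\frac{\hat h(x)}t+G(x)+\frac12\Big\|x-x^*-\frac\zeta t\Big\|^2.$$

By Remark 1, $x(t)\in\operatorname{int}K$, and at $(x(t),t)$ we have $p=\zeta/t-e$. Since $\hat h$ is bounded below, comparison with $x^*$ shows that $e\to0$ as $t\to\infty$. Lemma 4 therefore gives

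$$(I+C)u=\zeta/t+o(d),\qquad P^\perp e=o(d).$$

Thus $e=u_0/t+o(d)$, and $d=O(1/t)$ because $a>1$. It follows that

$$tz\to Cu_0,\qquad t^2E\to\tfrac12\langle Cu_0,u_0\rangle,\qquad D_h(x^*,x(t))=tE\to0.$$

By (20), $W>0$ at $(x(t),t)$ for large $t$.

Start the method at $x^1=x(t)$, with $t_1=t$. When $D_1$ is small, (5), (17) and A2 give

$$\sup_{k\ge2}\|e^k\|^2\le cD_1,\qquad\sup_k\|p^k\|\le\|p^1\|+c\sqrt{D_1}.$$

Hence, for large $t$, condition (15) holds for every $k\ge1$, and $W_1>0$. For fixed $t_1$, the quantities $D_1,p^1,W_1$ depend continuously on $x^1$. So both conclusions persist in a neighborhood of $x(t)$.

For these starting points, (16) gives the second case of (19), and thus $\operatorname{ord}(x^1)\le2\gamma$. By (i), the order equals $2\gamma_*$. Finally, apply (19) with $\gamma_1=\gamma_2$ arbitrarily close to $\gamma_*$ from above. Its first case is impossible, which proves the lower bound for $\|x^k-x^*\|$. ■

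**Remark 4.** Let $\mathcal Q=\partial J$ and $2\gamma_*<\omega_h$. By Remark 2, the starting points in (ii) give

$$\|x^k-x^*\|=\sigma_k^{-\gamma_*+o(1)},\qquad J(x^k)-J(x^*)=\sigma_k^{-2\gamma_*+o(1)}.$$

Theorem 2 does not claim that all starting points are this slow. ◇

## 4. Kernels of optimal order

At typical points, Theorems 1 and 2 show that the worst order of every kernel is at most $2\gamma_*$, and that kernels with $\alpha_h=1$ attain this value. Such kernels always exist.

**Theorem 3.** *Every closed convex set $K$ with $\operatorname{int}K\ne\emptyset$ has a kernel $h$ that is finite, continuous and strictly convex on $K$ and satisfies $\alpha_h(x)=1$ for all $x\in K$. Under* A1–A3 *and* (2), *this kernel has order at least $2$ from every starting point if $Q'$ is symmetric. Its worst order is $2\gamma_*$ if* A4 *holds and $x^*$ is typical.*

**Proof.** We may assume that $K$ contains the ball of radius $\varepsilon$ about $0$. Put $K_j:=(1-2^{-j})K$ and

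$$f_j(x):=\sqrt{\operatorname{dist}(x,K_j)^2+4^{-j}}-2^{-j},\qquad h(x):=\|x\|^2+\sum_{j\ge1}f_j(x)\quad(x\in K),$$

with $h:=+\infty$ outside $K$.

Each $f_j$ is convex, continuously differentiable and 1-Lipschitz, and $0\le f_j(x)\le2^{-j}\|x\|$ on $K$. On bounded subsets of $K$ we therefore have

$$\sum_j|f_j(x)-f_j(x')|\le\sum_j\min\{\|x-x'\|,c2^{-j}\}.$$

So $h$ is locally Hölder continuous on $K$ with every exponent less than 1. Near an interior point, only finitely many $f_j$ are non-zero. This gives B1 and B2.

Let $x$ be a boundary point. Then $\operatorname{dist}(x,K_j)\ge\varepsilon2^{-j}$, whereas $f_j((1-2^{-j})x)=0$. By convexity, $\langle\nabla f_j(x),x\rangle\ge\sqrt{1+\varepsilon^2}-1$ for every $j$. All $f_j$ are non-decreasing on rays from $0$, so the derivative of $h$ at $x$ in the direction $-x$ is $-\infty$. Hence $\partial h(x)=\emptyset$, and B3 follows from Remark 1. The statements on the order follow from Theorems 1 and 2. ■

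### 4.1. Kernels built from the constraints

For concrete kernels, R2 can be checked directly. Suppose that, near $x^*$:

- $M\subset K$;
- $h|_M$ has a Lipschitz continuous derivative;
- $h$ is Hölder continuous on $K$ with every exponent less than $\alpha_h(x^*)$.

Take for $w$ the gradient of $h|_M$ at $x^*$. Then $\hat h(x')=O(\|x'-x^*\|^2)$ on $M$. Each $x\in K$ near $x^*$ is within $c\rho(x)$ of a point of $M$, and R2 follows.

Let $K=\{x:g_i(x)\le0,\ i\in I\}$, with finitely many convex $C^2$-functions satisfying Slater's condition. Kaplan and Tichatschke [10] introduced kernels of the form

$$h(x)=\sum_{i\in I}\varphi(g_i(x))+\|x\|^2.\tag{21}$$

One of their choices is the *power function* $\varphi(s)=-(-s)^\beta$, $0<\beta<1$. The other, formula (30) of [10], we call the *entropy function*. It equals $-s\ln(-s)+s$ on $[-\frac12,0]$, is convex and increasing on $(-\infty,0]$, and has a locally Lipschitz derivative on $(-\infty,0)$. In both cases $h$ has slope $-\infty$ at each boundary point in the direction of a Slater point, so it is a kernel.

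**Corollary 1.** *Let* A1–A3 *and* (2) *hold at a boundary point $x^*$. Suppose that the gradients of the active constraints, $i\in I_0$, are linearly independent, and that $v=\sum_{i\in I_0}\pi_i\nabla g_i(x^*)$ with all $\pi_i>0$. Take*

$$M=\{x\text{ near }x^*:g_i(x)=0,\ i\in I_0\},\qquad C=P\sum_{i\in I_0}\pi_i\nabla^2g_i(x^*)\big|_T.$$

*Then $x^*$ is typical for* (21). *The worst order is $\min\{2\gamma_*,1/(1-\beta)\}$ for the power function and $2\gamma_*$ for the entropy function.*

**Proof.** Assumption A4 holds, and $M\subset K$. The function $\sum\pi_ig_i$ is non-positive on $K$ and vanishes on $M$. Its Taylor expansion gives both the formula for $C$ and R1. The active terms of (21) vanish on $M$, and the other terms have Lipschitz gradients near $x^*$.

For the entropy function, $h$ is locally Hölder continuous on $K$ with every exponent less than 1, so $\alpha_h=1$. For the power function, $h$ is locally $\beta$-Hölder continuous on $K$. It decreases by at least $c\|x-x^*\|^\beta$ near $x^*$ on the segment towards a Slater point, so $\alpha_h=\beta$. In both cases R2 holds, and (18) applies. ■

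**Example 1.** Consider the projection of a point $b$, $\|b\|>1$, onto the unit ball in $\mathbb R^n$, $n\ge2$. Here $\mathcal Q(x)=x-b$, $A=I$ and $C=(\|b\|-1)I$. With constant $\chi_k$ and the entropy function, the slowest sequences satisfy

$$\|x^k-x^*\|=k^{-\|b\|/(\|b\|-1)+o(1)}.$$

For any other kernel, the points $b$ for which the worst order is larger form a null set. ◇

**Example 2.** Let $K$ be the positive semi-definite cone and $h(X)=\operatorname{tr}(X\ln X-X)$, as in [8]. Let $X^*=\operatorname{diag}(X_1,0)$ and $v=-\operatorname{diag}(0,Z)$, with $X_1$ and $Z$ positive definite. Take for $M$ the matrices near $X^*$ of the same rank. For $X\in K$ near $X^*$,

$$G(X)=\operatorname{tr}(ZX_{22})\ge\operatorname{tr}(ZX_{21}X_{11}^{-1}X_{12}),$$

with equality on $M$. This gives R1 and $\langle CU,U\rangle=2\operatorname{tr}(ZU_{21}X_1^{-1}U_{12})$.

The kernel is smooth on $M$. It is locally Hölder continuous on $K$ with every exponent less than 1, because eigenvalues are Lipschitz functions. Under A1–A3 and (2), the worst order is therefore $2\gamma_*$. It is finite whenever both blocks are present. ◇

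### 4.2. On linear convergence

For semi-algebraic sets, Theorem 2 applies to almost all perturbed problems $VI(\mathcal Q-b,K)$, $b\in\mathbb R^n$. The argument via Sard's theorem is a familiar one (cf. [3]).

**Theorem 4.** *Let $K$ be compact, convex and semi-algebraic, with $\operatorname{int}K\ne\emptyset$. Let $\mathcal Q:\mathbb R^n\to\mathbb R^n$ be monotone and continuously differentiable, and let* (2) *hold.*

(i) *Suppose that $\mathcal Q$ is strongly monotone or a gradient. Then, for every kernel and almost every $b$, the problem $VI(\mathcal Q-b,K)$ satisfies* A1–A4 *with a typical solution.*

(ii) *If, in addition, $K$ is a polytope described by affine $g_i$ with a Slater point, then the kernel* (21) *with the entropy function gives linear convergence from every starting point, for almost every $b$.*

(iii) *If $K$ is not a polytope, there is a set $\mathcal B$ of positive measure, depending only on $K$ and $\mathcal Q$, with the following properties. The classical PPM converges linearly for every $b\in\mathcal B$. For every kernel and almost every $b\in\mathcal B$, method* (1) *has finite order, and hence does not converge linearly, on a non-empty open set of starting points. For $\mathcal Q=0$, this order is at most $2$.*

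**Proof.** Decompose $K$ into finitely many disjoint semi-algebraic $C^2$-manifolds $M$. For $x\in M$ we have $\mathcal N_K(x)\subset(T_xM)^\perp$. The normal bundle of $M$ is an $n$-dimensional $C^1$-manifold. On it, consider the map

$$\Theta(x,v):=\mathcal Q(x)+v.$$

A point $x\in M$ solves $VI(\mathcal Q-b,K)$ if and only if $b=\Theta(x,v)$ with $v\in\mathcal N_K(x)$. Solutions exist by compactness.

The boundary of a convex set has measure zero. By Fubini's theorem and Lemma 3, the pairs with $v\in\mathcal N_K(x)$ that violate A4 or R1 form a null subset of the bundle. For a given kernel, the same holds for R2. The map $\Theta$ sends null sets to null sets.

The tangent vectors of the bundle have the form $(u,C_vu+v')$, with $u\in T$ and $v'\in T^\perp$. Thus the derivative of $\Theta$ is invertible exactly when $L=A+C$ is invertible. By Sard's theorem, for almost every $b$ this is true at every solution.

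(i) If $\mathcal Q$ is strongly monotone, or if $A$ is symmetric and $L$ is invertible, then $\langle Lu,u\rangle>0$ for $u\ne0$. Now (10) gives A3.

(ii) By A4, $v$ is a combination of the active gradients with positive coefficients. So $|g_i(x)|\le cG(x)$ on $K$ for each active $i$. Near $x^*$, an active term of (21) contributes exactly $|g_i(x)|$ to $D_h(x^*,x)$. The other terms contribute $O(\|x-x^*\|^2)$. Hence $\|e^k\|^2\le D_k\le cr_k$ for large $k$, and (5) shows that $D_k$ decreases geometrically.

(iii) First apply the preceding considerations to the zero operator. Suppose that, for almost every $b$, the function $\langle b,\cdot\rangle$ attained its maximum on a zero-dimensional piece. Then $K$ would have the support function of a finite set and would be a polytope.

Consequently, the normal bundle of some piece of dimension $m\ge1$ contains a set $Y$ of positive measure on which A4 and R1 hold and $C_v$ is positive definite. For the given $\mathcal Q$ and $(x,v)\in Y$, we have $\langle Lu,u\rangle>0$ for $u\ne0$, and $\gamma_*<\infty$. Thus $\Theta$ is a local diffeomorphism at the points of $Y$, and $\mathcal B:=\Theta(Y)$ has positive measure.

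By (10), A3 holds for $b\in\mathcal B$. The solution is then unique by Lemma 1, and Remark 2 gives linear convergence of the classical PPM. For a given kernel, the solution is typical for almost every $b\in\mathcal B$. If $h(x^*)=\infty$, Theorem 1 bounds the order by 1. Otherwise, Theorem 2 bounds it by $2\gamma_*$ on a non-empty open set. Finally, $\mathcal Q=0$ gives $L=C$ and $\gamma_*=1$. ■

## 5. Appendix

The first example shows that both bounds of Theorem 1 are attained. The corresponding rates for mirror descent are known from [2].

**Example 3.** Let $K=[0,\infty)$, $h(x)=x^2-x^\beta$ with $0<\beta<1$, $\lambda_k\equiv1$ and $x^*=0$. Then $\alpha_h=\beta$. As $x\to0$, we have $h'(x)\to-\infty$ and $x\asymp|h'(x)|^{-1/(1-\beta)}$, where $\asymp$ denotes equality up to bounded positive factors.

For $\mathcal Q\equiv1$ we get $|y^k|\asymp k$, and $r_k\asymp x^k\asymp k^{-1/(1-\beta)}$.

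For $\mathcal Q(x)=x$ we get $|y^{k+1}|-|y^k|\asymp|y^{k+1}|^{-1/(1-\beta)}$. Hence $|y^k|\asymp k^{(1-\beta)/(2-\beta)}$, and $r_k=(x^k)^2\asymp k^{-2/(2-\beta)}$. ◇

The second example shows that a kernel can be adapted to one particular solution. The restriction to typical points in Theorem 2 is therefore necessary.

**Example 4.** Let $g(x):=x_1^2-x_2$, $K:=\{x\in\mathbb R^2:g(x)\le0\}$ and $\mathcal Q\equiv(0,1)$. Then $x^*=0$, assumptions A1–A4 hold, and $\gamma_*=1$. With the entropy function $\varphi$, put

$$h(x):=\varphi(g(x))+\|x\|^2+|x_1|^{3/2}x_2^{-1/2},\qquad h(0):=0.$$

The last term is convex, positively homogeneous of degree one, and continuously differentiable for $x_2>0$. On $K$ it lies between $0$ and $|x_1|^{1/2}$. It follows that $h$ is a continuous kernel with $\alpha_h(0)=1$. Formula (18) would give order 2.

Along the iteration, the partial derivative

$$\partial_1h(x)=2x_1\varphi'(g(x))+2x_1+\tfrac32\operatorname{sgn}(x_1)\big(|x_1|/x_2\big)^{1/2}$$

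is constant. Its three terms have the same sign, so $|x_1^k|\le cx_2^k$. In particular, $|g(x^k)|\asymp x_2^k$ for large $k$.

The homogeneous term does not contribute to $D_h(0,x)$. Near the origin,

$$D_h(0,x)=\|x\|^2+|g(x)|+x_1^2\ln\frac1{|g(x)|}.$$

Hence $D_k\le cx_2^k\le cr_k$ for large $k$. By (5), the method converges linearly from every starting point. ◇
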